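# A Sharp Condition for Global Convergence of the Memoryless Non-quasi-Newton Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiao, Yu and Chen proved that their memoryless non-quasi-Newton method with Wolfe line search converges on uniformly convex $C^2$ functions. We prove that the unmodified method converges on every convex function with a bounded level set whose gradient has a concave modulus of continuity $\omega$ such that $\int_0^1\omega(t)^{-2}dt=\infty$ and $\omega(t)=O(t^\nu)$ as $t\to0$ for all $\nu<1/2$. Whenever the integral is finite, we construct a convex function of two variables and strong Wolfe steps for which the iterates tend to a nonstationary point. In particular, a Hölder exponent $\nu$ of the gradient guarantees convergence on this class if and only if $\nu\ge1/2$. We also give dimension-free rates for convex functions with Lipschitz gradient, and show that the hybrid method converges on every convex $C^1$ function with a bounded level set.

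**Keywords** memoryless non-quasi-Newton method; Wolfe line search; global convergence; modulus of continuity.

**MR Subject Classification** 65K10; 90C25; 90C30

## 1. Introduction

We study the unconstrained problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f$ is convex and continuously differentiable, with gradient $g$.

Memoryless quasi-Newton methods for (1.1) go back to Perry [1] and Shanno [2,3]. Their convergence on smooth functions was studied in [2,4], and Asl and Overton [5] showed that the scaled method can fail on a nonsmooth convex function. Updates that depart from the quasi-Newton equation by using function values were developed by Yuan [6], Yuan and Byrd [7], and Zhao and Duan [8].

Jiao, Yu and Chen [9] combined these two ideas in a memoryless non-quasi-Newton method, called Method A. They proved $\liminf\|g_k\|=0$ for uniformly convex $C^2$ functions [9, Theorem 3.3]. For convex $C^2$ functions with a bounded level set and a Lipschitz gradient, they obtained this conclusion for a hybrid, Method B, which can switch to the Perry–Shanno update [9, Theorem 4.2]. We know of no convergence theorem for Method A without uniform convexity. For the full BFGS method, Powell [10] proved convergence on smooth convex functions, and Ding, Jin, Yang and Zhou [11] recently obtained explicit rates. Both results rely on a Lipschitz gradient. Nonconvex counterexamples for a wide class of related methods are given by Diao [12].

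In this paper we remove uniform convexity and determine how much smoothness Method A needs. A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. We say that $g$ *has modulus $\omega$* on a set if $\|g(x)-g(y)\|\le\omega(\|x-y\|)$ there. Consider the conditions
$$\int_0^1\frac{dt}{\omega(t)^2}=\infty, \tag{1.2}$$
$$\omega(t)=O(t^\nu)\ \text{ as } t\to0,\ \text{ for every }\nu<1/2. \tag{1.3}$$

Our main result, Theorem 3.4, is that Method A converges on convex functions with a bounded level set under (1.2) and (1.3), for every choice of Wolfe steps. Theorem 5.1 shows that it can fail whenever (1.2) fails. Hence (1.2) is necessary and sufficient among all moduli for which $\log\omega(t)/\log t$ has a limit at $0$. Irregular moduli that satisfy (1.2) but not (1.3) are left undecided. Theorem 3.5 gives rates when the gradient is Lipschitz. Theorem 4.1 shows that, for convex functions with a bounded level set, Method B needs only a continuous gradient.

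## 2. Properties of the memoryless non-quasi-Newton update

Write $f_k=f(x_k)$, $g_k=g(x_k)$, and
$$\delta_k=x_{k+1}-x_k=\lambda_kd_k,\qquad \gamma_k=g_{k+1}-g_k,\qquad R_k=f_{k+1}-f_k-g_k^T\delta_k .$$
Here $d_k$ is a descent direction, and $\lambda_k>0$ satisfies the Wolfe conditions
$$f_{k+1}\le f_k+\beta g_k^T\delta_k,\qquad g_{k+1}^T\delta_k\ge\sigma g_k^T\delta_k, \tag{2.1}$$
with $0<\beta<1/2$ and $\beta<\sigma<1$. The update of [9, (2.8)] can be written as
$$H_{k+1}=\tau_kV_k^TV_k+\frac{\delta_k\delta_k^T}{2R_k},\qquad V_k=I-\frac{\gamma_k\delta_k^T}{\delta_k^T\gamma_k},\qquad \tau_k=\frac{\delta_k^T\gamma_k}{\|\gamma_k\|^2}. \tag{2.2}$$
We shall use the notation
$$t_k=\|\delta_k\|,\qquad u_k=\delta_k/t_k,\qquad \ell_k=-g_k^Tu_k,\qquad m_k=\gamma_k^Tu_k .$$
Thus $\ell_k$ is the initial rate of descent along the step, and $m_k$ is the change of slope over the step.

**Lemma 2.1** *If $f$ is convex on $[x_k,x_{k+1}]$, then*
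$$0<(1-\sigma)\ell_k\le m_k\le\|\gamma_k\|,\qquad 0<R_k\le t_km_k,\qquad R_k\le t_k\ell_k\le\frac{f_k-f_{k+1}}{\beta}. \tag{2.3}$$

**Proof** The first and third chains follow from (2.1) and $R_k=t_k\ell_k-(f_k-f_{k+1})$. For the second, write $R_k=\int_0^{t_k}(g(x_k+tu_k)-g_k)^Tu_k\,dt$. The integrand is continuous and nondecreasing, with end values $0$ and $m_k>0$. ∎

**Theorem 2.2** *Let $f$ be convex on $[x_k,x_{k+1}]$ and $g_{k+1}\ne0$. Then $H_{k+1}$ is positive definite, and the direction $d_{k+1}=-H_{k+1}g_{k+1}$ satisfies*
$$\ell_{k+1}^2\ge\frac29\,\|g_{k+1}\|^2\,\frac{m_kR_k}{t_k\|\gamma_k\|^2}. \tag{2.4}$$
*The angle $\chi_k\in[0,\pi/2]$ between the lines spanned by $d_k$ and $d_{k+1}$ satisfies*
$$\Big(\|g_k\|-\frac{\|\gamma_k\|}{1-\sigma}\Big)\sin\chi_k\le\ell_{k+1}. \tag{2.5}$$

**Proof** We omit the index $k$ and write $H=H_{k+1}$. This matrix is positive semidefinite. Using $V\gamma=0$ and $V^T\delta=0$, one checks that it has the inverse
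$$B=\tau^{-1}(I-uu^T)+\frac{2R}{(tm)^2}\gamma\gamma^T .$$
The eigenvalues of $V^TV$ lie in $\{0,1,\|\gamma\|^2/m^2\}$. Since $0<R\le tm$, we get
$$\|H\|\le\frac tm+\frac{t^2}{2R}\le\frac{3t^2}{2R},\qquad \|B\|\le\frac{3\|\gamma\|^2}{tm}.$$
Now (2.4) follows from
$$\ell_{k+1}^2=\frac{(g_{k+1}^THg_{k+1})^2}{\|Hg_{k+1}\|^2}\ge\frac{g_{k+1}^THg_{k+1}}{\|H\|}\ge\frac{\|g_{k+1}\|^2}{\|H\|\,\|B\|}.$$

Next let $w=Vg_{k+1}=Vg_k=g_k+(\ell/m)\gamma$. Then $w\perp\delta$, and $d_{k+1}+\tau w$ is a multiple of $\delta$. Hence $\sin\chi=\tau\|w\|/\|d_{k+1}\|$. Also $-g_{k+1}^Td_{k+1}\ge\tau\|w\|^2$, so $\ell_{k+1}\ge\|w\|\sin\chi$. Since $\ell/m\le1/(1-\sigma)$, this gives (2.5). ∎

## 3. The global convergence of the memoryless non-quasi-Newton method

Our assumptions are as follows.

**H** (i) $f\in C^1(R^n)$, the level set $\mathcal D=\{x: f(x)\le f(x_1)\}$ is bounded and convex, and $f$ is convex on $\mathcal D$.

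(ii) On $\mathcal D$, the gradient has a modulus $\omega$ satisfying (1.2) and (1.3).

The functions covered by the two convergence theorems of [9] satisfy H with $\omega(t)=Lt$; as in the proofs there, the level set is understood to be convex. We write $D=\operatorname{diam}\mathcal D$ and $f^*=\inf f$.

**Method A**

Step 1. Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise take any $\lambda_k$ satisfying (2.1), and put $x_{k+1}=x_k+\lambda_kd_k$.

Step 3. Put $d_{k+1}=-H_{k+1}g_{k+1}$, or restart with $d_{k+1}=-g_{k+1}$. Increase $k$ by one and return to Step 2.

In [9] a restart occurs when $-g_k^Td_k$ is below a tolerance. Our convergence results allow any restart rule, including no restarts. A restart direction also satisfies (2.4), because $m_kR_k\le t_k\|\gamma_k\|^2$. We assume throughout that the method does not stop, since otherwise it has found a minimizer.

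**Lemma 3.1** *Assume H(i), and let $\{x_k\}$ be generated by descent steps satisfying (2.1). Then $R_k$, $\gamma_k$, $m_k$ and $\ell_k$ tend to zero. For any modulus $\omega$ of $g$ on $\mathcal D$ and all large $k$,*
$$R_k\ge\tfrac12\|\gamma_k\|\,\omega^{-1}\big(\tfrac12\|\gamma_k\|\big). \tag{3.1}$$
*If $\liminf\|g_k\|=0$, then $f_k\to f^*$ and $g_k\to0$.*

**Proof** A modulus exists because $g$ is bounded and uniformly continuous on $\mathcal D$. By (2.3), $R_k\to0$. The compact set $\{f\le f_2\}$ lies in the open set $\{f<f_1\}$. So there is $r_0>0$ such that $\mathcal D$ contains the closed ball of radius $r_0$ about each $x_{k+1}$.

We use the standard cocoercivity argument (cf. [14, Theorem 2.1.5]). Let $r=\min\{r_0,\omega^{-1}(\|\gamma_k\|/2)\}$ and $z=x_{k+1}-r\gamma_k/\|\gamma_k\|$. Then
$$f_k+g_k^T(z-x_k)\le f(z)\le f_{k+1}+g_{k+1}^T(z-x_{k+1})+r\omega(r).$$
Hence $R_k\ge r(\|\gamma_k\|-\omega(r))\ge r\|\gamma_k\|/2$. This proves $\gamma_k\to0$ and (3.1), and (2.3) gives $m_k,\ell_k\to0$.

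Finally, $f_k$ decreases and $f_k-f^*\le D\|g_k\|$. Thus $\liminf\|g_k\|=0$ implies $f_k\to f^*$. All cluster points are then minimizers, so $g_k\to0$. ∎

The next two lemmas describe a run that fails to converge. We fix
$$\varepsilon=0.0001,\qquad \eta=0.0005 .$$

**Lemma 3.2** *Assume H, and suppose that Method A gives $\|g_k\|\ge\mu>0$ for all $k$. Choose signs $s_k=\pm1$ so that the vectors $v_k=s_ku_k$ satisfy $v_k^Tv_{k+1}\ge0$. Then there are $c,C>0$ and $k_0$ such that, for $k\ge k_0$,*
$$t_km_{k+1}^2\ge c\,\omega^{-1}(m_k/2)\ge m_k^{2+\varepsilon},\qquad m_{k+1}\ge m_k^{1+\varepsilon}, \tag{3.2}$$
$$\|\gamma_k\|\le m_k^{0.33},\qquad R_k\le m_{k+1}^4/m_k^2, \tag{3.3}$$
$$\|v_{k+1}-v_k\|\le Cm_{k+1}. \tag{3.4}$$

**Proof** All statements below are for large $k$. With $c=(1-\sigma)^2\mu^2/9$, (2.3) and (2.4) give
$$t_km_{k+1}^2\ge2c\,m_kR_k/\|\gamma_k\|^2. \tag{3.5}$$
The function $\omega^{-1}(r)/r$ is nondecreasing and $m_k\le\|\gamma_k\|$. So (3.1) gives $R_k/\|\gamma_k\|^2\ge\omega^{-1}(m_k/2)/(2m_k)$. By (1.3), $\omega^{-1}(r)\ge r^{2+\varepsilon/2}$ for small $r$. Together with $t_k\le D$ and $m_k\to0$, these facts prove (3.2).

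Likewise, (3.1) and (2.3) give $\|\gamma_k\|^{3+\varepsilon}\le R_k\le Dm_k$, which proves the first part of (3.3). It also gives $R_k/\|\gamma_k\|^2\ge R_k^{0.4}$. Since $R_k\to0$, (3.5) then yields $m_{k+1}^2\ge m_kR_k^{1/2}$, the second part.

A restart makes $\ell_k=\|g_k\|\ge\mu$, so only finitely many restarts occur. Thus (3.4) follows from (2.5), (2.3), $\gamma_k\to0$ and $\|v_{k+1}-v_k\|\le\sqrt2\sin\chi_k$. ∎

By (3.2), $m_k$ can decrease only at the cost of a fairly long step. By (3.4), the search line turns slowly. Setting slow turning against the boundedness of the level set is an idea of Gilbert and Nocedal [13], who worked with nonnegative conjugate gradient parameters. Here the direction can also reverse along the line, and the next lemma controls such reversals.

Call an integer interval $[p,q]$, with $k_0\le p\le q$, a *window of height $M$* if $m_i\le M$ for $p\le i\le q+1$.

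**Lemma 3.3** *Under the hypotheses of Lemma 3.2, there is $M_0\in(0,1)$ such that every window $[p,q]$ of height $M\le M_0$ has the following properties.*

(a) $\sum_{i=p}^qm_i^{1/4}\le M^{1/4-\eta}$.

(b) *All $i\in[p,q]$ with $m_i\ge M^{1.01}$ have the same sign $s_i$.*

(c) *If $a\in[p,q]$ and $m_a\ge M^{1.005}$, then $s_av_p^T(x_j-x_a)\ge t_a/2$ for $a<j\le q+1$.*

**Proof** We use induction on $q-p$, for all heights at once. Suppose the lemma holds for all shorter windows; this is vacuous when $p=q$. The constants in $O(\cdot)$, and the finitely many smallness requirements on $M_0$, depend only on $C$ and $D$. Replacing every $(s_k,v_k)$ by $(-s_k,-v_k)$ does not affect the assertions.

*Part 1: reduction to one variable.* Apply (a) to $[p,q-1]$, if it is nonempty, and add the last term. With (3.3), we obtain
$$\sum_{i=p}^qm_i^{1/4}\le2M^{1/4-\eta},\qquad \sum_{i=p}^qm_i\le2M^{1-\eta},\qquad \sum_{i=p}^q\|\gamma_i\|\le2M^{0.33-\eta}. \tag{3.6}$$
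By (3.4), $\|v_i-v_p\|=O(M^{1-\eta})$ for $p\le i\le q$.

Let $P_i=I-v_iv_i^T$ and $z_i=P_i(x_i-x_p)=P_i(x_{i+1}-x_p)$. Then $z_p=0$ and
$$\|z_{i+1}-z_i\|=\|(P_{i+1}-P_i)(x_{i+1}-x_p)\|\le2D\|v_{i+1}-v_i\|.$$
So $z_i=O(M^{1-\eta})$ for $p\le i\le q$. Since $\|P_i-P_p\|=O(M^{1-\eta})$, it follows that
$$P_p(x_j-x_p)=O(M^{1-\eta}),\qquad p\le j\le q+1.$$

For $p\le j\le q+1$ define
$$\xi_j=v_p^Tx_j,\qquad e_j=\sum_{p\le i<j}s_im_i .$$
As $s_im_i=v_i^T\gamma_i$, we have $v_p^T(g_j-g_i)=e_j-e_i+O(M^{1.33-2\eta})$. Splitting vectors along $v_p$ and its orthogonal complement gives, for all $i,j,i',j'\in[p,q+1]$,
$$(g_j-g_i)^T(x_{j'}-x_{i'})=(e_j-e_i)(\xi_{j'}-\xi_{i'})+O(M^{1.32}). \tag{3.7}$$

Call $i\in[p,q]$ *large* if $m_i\ge M^{1.02}$. For large $i$, (3.2) and (3.3) give
$$R_i\le M^{1.96},\qquad t_i\ge M^{0.041},\qquad s_i(\xi_{i+1}-\xi_i)=t_iv_p^Tv_i\ge\tfrac34t_i\ge M^{0.05}. \tag{3.8}$$
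Let $\Gamma\subset R^2$ consist of the points $(\xi_j,e_j)$ for $p\le j\le q+1$, and the points $(\xi_{i+1},e_i)$ for large $i$. For $x\in\mathcal D$, convexity gives
$$f(x)\ge f_i+g_i^T(x-x_i)=f_{i+1}-R_i+g_i^T(x-x_{i+1}).$$
Adding two such inequalities and using (3.7) and (3.8), we get
$$(\xi-\xi')(e-e')\ge-M^{1.3}\qquad\text{for all }(\xi,e),(\xi',e')\in\Gamma. \tag{3.9}$$
This has two consequences.

(P1) *If $i$ and $i+1$ are large, then $s_i=s_{i+1}$.* Otherwise the points $(\xi_{i+1},e_i)$ and $(\xi_{i+2},e_{i+1})$ give a product at most $-M^{1.07}$ in (3.9).

(P2) *If $i$ and $j$ are large, then $e_j$ cannot lie between $e_i$ and $e_{i+1}$ at distance at least $M^{1.1}$ from both.* Suppose it does. One of the points $(\xi_j,e_j)$, $(\xi_{j+1},e_j)$ has first coordinate at distance at least $M^{0.05}/2$ from $\xi_{i+1}$. Pairing it with the appropriate one of $(\xi_{i+1},e_i)$, $(\xi_{i+1},e_{i+1})$ gives a product at most $-M^{1.15}/2$, contrary to (3.9).

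*Part 2: proof of (b).* Suppose that (b) fails. Since it holds for all shorter windows of height $M$, we may assume that
$$s_p=1,\quad s_q=-1,\quad m_p,m_q\ge M^{1.01},\quad m_i<M^{1.01}\ \text{ for }p<i<q.$$
By (P1), $q\ge p+2$. Put $N=m_p$. By (3.2),
$$N^{1+\varepsilon}\le m_{p+1}<M^{1.01}\le N. \tag{3.10}$$
Let $S_r$ be the sum of those $m_i$ with $p\le i<r$ and $s_i=-1$. The interval $[p,q-2]$ is a shorter window of height $N$. By (b), its indices of negative sign have $m_i<N^{1.01}$. By (a), therefore,
$$S_{q-1}\le (N^{1.01})^{3/4}N^{1/4-\eta}=N^{1.007}. \tag{3.11}$$

We claim that, for $r\in\{q-1,q\}$ and $\Lambda\in\{N^{1.006},N^{1.003}\}$,
$$s_r=-1\ \text{ and }\ S_r\le\Lambda/2\quad\Longrightarrow\quad m_r\le\Lambda^{0.999}. \tag{3.12}$$
Assume the two hypotheses, and suppose that $m_r>\Lambda^{0.999}$. Let $j$ be the last index in $[p,r-1]$ with $m_j\ge\Lambda$; it exists because $m_p\ge\Lambda$. Since $S_r\le\Lambda/2$, we have $s_j=1$. Both $j$ and $r$ are large, because $\Lambda\ge M^{1.02}$. So (P1) gives $j+1<r$, and $m_j^{1+\varepsilon}\le m_{j+1}<\Lambda$.

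It follows that $[j,r-2]$ is a shorter window of height $\Lambda^{1-\varepsilon}\le M$. Applying (a) to it and adding the term $m_{r-1}$, we find
$$\frac\Lambda2\le m_j-S_r\le e_r-e_j\le\sum_{i=j}^{r-1}m_i\le2\Lambda^{(1-\varepsilon)(1-\eta)}\le\frac{\Lambda^{0.999}}2<\frac{m_r}2 .$$
Since $e_{r+1}=e_r-m_r$, the number $e_j$ lies between $e_{r+1}$ and $e_r$, at distance at least $\Lambda/2\ge M^{1.1}$ from both. This contradicts (P2) and proves (3.12).

We use (3.12) twice. If $s_{q-1}=-1$, then (3.11) and the choice $\Lambda=N^{1.006}$ give $m_{q-1}\le N^{1.004}$. Whatever the sign $s_{q-1}$, we thus have
$$S_q\le N^{1.007}+N^{1.004}\le N^{1.003}/2.$$
The choice $r=q$, $\Lambda=N^{1.003}$ now gives $m_q\le N^{1.001}$. By (3.10) this is less than $M^{1.01}$, a contradiction.

*Part 3: proof of (c).* We may assume $s_a=1$. By (b) and (3.6), the $m_i$ with $i\in[p,q]$ and $s_i=-1$ have sum at most $2M^{1.007}\le m_a/2$. Hence $e_j-e_a\ge m_a/2$ for $a<j\le q+1$. Applying (3.9) to $(\xi_j,e_j)$ and $(\xi_{a+1},e_a)$ gives
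$$\xi_j-\xi_{a+1}\ge-2M^{0.295}\ge-t_a/4.$$
With (3.8), this proves (c).

*Part 4: proof of (a).* Let $K=\{a\in[p,q]:m_a\ge M^{1.005}\}$. All its elements have the same sign. For each $a\in K$ apply (c), taking for $j$ the next element of $K$, or $q+1$ if there is none. Summing gives $\sum_{a\in K}t_a\le2D$.

If $a\in K$ and $m_{a+1}\le2m_a$, then (3.2) gives $t_a\ge m_a^\varepsilon/4\ge M^{2\varepsilon}$. So there are at most $2DM^{-2\varepsilon}$ such indices. At every other $a\in K$ we have $m_{a+1}>2m_a$. Thus, from any element of $K$, at most $\log_2(1/M)$ steps lead to $q$ or to an index of the first kind. Consequently $|K|+1\le M^{-3\varepsilon}$.

The set $[p,q]\setminus K$ is a union of at most $|K|+1$ intervals $[p',q']$. For each of them, $[p',q'-1]$ is empty or is a shorter window of height $M^{1.005}$. So $[p',q']$ contributes at most $2M^{1.005(1/4-\eta)}\le2M^{1/4}$ to the sum in (a). Each element of $K$ contributes at most $M^{1/4}$. The total is at most $3M^{1/4-3\varepsilon}\le M^{1/4-\eta}$, which completes the induction. ∎

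**Theorem 3.4** *Assume H, and let $\{x_k\}$ be generated by Method A. Then*
$$\lim_{k\to\infty}f_k=f^*,\qquad\lim_{k\to\infty}\|g_k\|=0 .$$

**Proof** By Lemma 3.1, it suffices to rule out $\|g_k\|\ge\mu>0$ for all $k$. Suppose this bound holds, and choose $k_1\ge k_0$ with $m_k\le M_0$ for $k\ge k_1$. Let $a_1$ maximize $m_k$ over $k\ge k_1$, and let $a_{r+1}$ maximize $m_k$ over $k>a_r$. The numbers $N_r=m_{a_r}$ are nonincreasing and tend to zero. Every interval $[a_r,q]$ is a window of height $N_r$.

By (3.2), $N_{r+1}\ge m_{a_r+1}\ge N_r^{1+\varepsilon}$. Lemma 3.3(b) therefore shows that all $s_{a_r}$ are equal, say to $1$. Lemma 3.3(a) gives $\sum_{k\ge a_r}m_k\le N_r^{1-\eta}$. So, by (3.4), $v_k$ tends to a unit vector $v$ with $\|v_{a_r}-v\|\le CN_r^{1-\eta}$. Also $t_{a_r}\ge N_r^\varepsilon$ by (3.2). For large $r$, Lemma 3.3(c) now gives
$$v^T(x_{a_{r+1}}-x_{a_r})\ge\tfrac12t_{a_r}-CDN_r^{1-\eta}\ge\tfrac14t_{a_r}.$$
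Since $\mathcal D$ is bounded, $\sum_rt_{a_r}<\infty$.

Using (3.2) and $m_{a_r+1}\le N_{r+1}$, we have
$$\int_{N_{r+1}/2}^{N_r/2}\frac{\omega^{-1}(y)}{y^3}\,dy\le\frac{2\,\omega^{-1}(N_r/2)}{N_{r+1}^2}\le\frac2c\,t_{a_r}.$$
Summing over $r$ shows that $\int_0^1\omega^{-1}(y)y^{-3}dy<\infty$. But Tonelli's theorem gives
$$\int_0^1\frac{\omega^{-1}(y)}{y^3}\,dy=\frac12\int_0^{\omega^{-1}(1)}\Big(\frac1{\omega(t)^2}-1\Big)dt, \tag{3.13}$$
and the right side is infinite by (1.2). This contradiction proves the theorem. ∎

For a Lipschitz gradient, (2.4) also gives rates independent of $n$. The use of products and the arithmetic–geometric mean inequality comes from [10] and [9]. The final deduction of the rates follows the treatment of full BFGS in [11].

**Theorem 3.5** *Let $f$ be convex and bounded below on $R^n$, with $L$-Lipschitz gradient. Put $\kappa=\beta(1-\sigma)/9$. Then Method A satisfies, for every $k\ge1$,*
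$$\min_{j\le k}\|g_j\|^2\le\frac{L(f_1-f^*)}{\kappa k}.$$
*If $\mathcal D$ is bounded, then $f_{k+1}-f^*\le LD^2/(\kappa k)$. If $f$ is strongly convex with constant $\mu_0$, then $f_{k+1}-f^*\le e^{-2\kappa\mu_0k/L}(f_1-f^*)$.*

**Proof** Put $\Delta_j=f_j-f_{j+1}$ and $F_j=f_j-f^*$. For convex functions with $L$-Lipschitz gradient, $R_j\ge\|\gamma_j\|^2/(2L)$ [14, Theorem 2.1.5]. So (2.3) and (2.4) give
$$\Delta_j\ge\beta t_j\ell_j\ge\frac\kappa L\|g_{j+1}\|^2\frac{\ell_j^2}{\ell_{j+1}^2}.$$
Multiply over $j\le k$, and use $\ell_1=\|g_1\|$ and $\ell_{k+1}\le\|g_{k+1}\|$. We get $\prod_{j\le k}\Delta_j/\|g_j\|^2\ge(\kappa/L)^k$, and hence
$$\sum_{j=1}^k\frac{\Delta_j}{\|g_j\|^2}\ge\frac{\kappa k}L .$$
The first bound is immediate. For the second, $F_j\le D\|g_j\|$ gives $F_{j+1}^{-1}-F_j^{-1}\ge\Delta_j/(D^2\|g_j\|^2)$, and we sum. For the third, $\|g_j\|^2\ge2\mu_0F_j$ gives $F_{j+1}/F_j\le\exp(-2\mu_0\Delta_j/\|g_j\|^2)$, and we multiply. ∎

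## 4. The hybrid memoryless non-quasi-Newton method

The Perry–Shanno matrix $H_{k+1}^{PS}$ is obtained from (2.2) by replacing $2R_k$ with $\delta_k^T\gamma_k$. Fix $\varepsilon_1,\alpha>0$. Method B of [9] uses (2.2) when
$$R_k\,\delta_k^T\gamma_k>\varepsilon_1\|g_k\|^\alpha\|\delta_k\|^2, \tag{4.1}$$
and uses $H^{PS}_{k+1}$ otherwise. For this method H(ii) can be dropped. The proof adapts the classical argument for conjugate gradient methods whose steps tend to zero (cf. [2,15]), using $\gamma_k\to0$ instead.

**Theorem 4.1** *Assume only H(i). Then both Method B and the Perry–Shanno method, with steps satisfying (2.1), give $f_k\to f^*$ and $g_k\to0$.*

**Proof** By Lemma 3.1, it suffices to rule out $\|g_k\|\ge\mu>0$ for all $k$. Under this bound, (4.1) and $R_k\le t_km_k$ imply $m_k^2>\varepsilon_1\mu^\alpha$. Since $m_k\to0$ and $\ell_k\to0$, both methods eventually use only $H^{PS}_{k+1}$, without restarts.

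The proof of (2.4) uses only the property $0<R\le tm$ of the number $R$. It therefore applies to $H^{PS}_{k+1}$ with $R=t_km_k/2$, and gives
$$\ell_{k+1}\ge\frac{\mu m_k}{3\|\gamma_k\|}\ge\frac{\mu(1-\sigma)}{3\|\gamma_k\|}\,\ell_k .$$
As $\gamma_k\to0$, the positive sequence $\ell_k$ is eventually increasing. This contradicts $\ell_k\to0$. ∎

## 5. Examples of nonconvergence

We now show that condition (1.2) cannot be weakened for Method A. In the examples, $f$ is linear along each step except on a short final portion, so $R_k$ is much smaller than $\delta_k^T\gamma_k$.

**Theorem 5.1** *Let $\omega$ be any modulus with $\int_0^1\omega(t)^{-2}dt<\infty$. Let $n\ge2$, $0<\beta<1/2$ and $\beta<\sigma<1$. There are a convex function $f\in C^1(R^n)$ and a run of Method A without restarts such that:*

(a) *$f$ has bounded level sets, and a constant multiple of $\omega$ is a modulus of $g$ on $R^n$;*

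(b) *every step satisfies (2.1) and the strong Wolfe condition $|g_{k+1}^T\delta_k|\le\sigma|g_k^T\delta_k|$;*

(c) *$x_k$ converges, while $\|g_k\|\ge1$ and $-g_k^Td_k\ge1$ for all $k$.*

By (c), neither the stopping test nor the restart test of [9] is activated when the tolerance is less than $1$.

**Proof** Replacing $\omega$ by $\min\{\omega(t),t^{1/3}\}$ keeps the integral finite. So we may assume $\omega^{-1}(y)\ge y^3$. Let $\rho=\min\{\sigma,1/4\}$, and define
$$h_k=2(2\rho)^{k-1},\qquad p_1=1,\qquad p_{k+1}=p_k+\rho h_k,\qquad e_k=p_k-h_k .$$
Then $e_1=-1$, $e_{k+1}=p_k-\rho h_k$ and $e_{k+1}-e_k=(1-\rho)h_k$. Both $p_k$ and $e_k$ increase to a limit $p_\infty\in(1,2]$. Put
$$b_k=\omega^{-1}(h_k),\qquad\theta_k=\frac{1+p_k^2}{(\rho h_k)^2}\ge8,\qquad T_k=\theta_kb_k .$$
The intervals $(h_k,2h_k)$ are disjoint, and $\int_{h_k}^{2h_k}\omega^{-1}(y)y^{-3}dy\ge\frac38b_k/h_k^2$. Hence $\sum T_k<\infty$ by (3.13). Define
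$$\xi_k=\sum_{j<k}T_j,\qquad\xi_\infty=\sum_jT_j,\qquad\zeta_k=1+\sum_{j\ge k}p_jT_j .$$

Let $\phi$ be a primitive of the following continuous nondecreasing function. On $[\xi_k,\xi_{k+1}-b_k]$ put $\phi'=e_k$. On the *ramp* $[\xi_{k+1}-b_k,\xi_{k+1}]$ let $\phi'$ increase linearly from $e_k$ to $e_{k+1}$. Put $\phi'=-1$ on $(-\infty,0]$ and $\phi'=p_\infty$ on $[\xi_\infty,\infty)$. Let $\psi$ be a primitive of $\max\{-1,\min\{1,\zeta\}\}$, and set
$$f(\xi,\zeta)=\phi(\xi)+\psi(\zeta).$$
This function is convex and has bounded level sets. If $n>2$, we add $\psi$ of each further coordinate and start those coordinates at $0$, where they remain.

To finish (a), consider the increase of $\phi'$ over an interval of length $t$. Ramps with $b_k\ge t$ have slope at most $\omega(b_k)/b_k\le\omega(t)/t$, so together they contribute at most $\omega(t)$. The other ramps have $h_k<\omega(t)$. Since $h_{k+1}\le h_k/2$, they contribute at most $2\omega(t)$. The increase of $\psi'$ is at most $\min\{2,t\}\le2\omega(t)/\omega(1)$. This proves (a).

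Now take $x_k=(\xi_k,\zeta_k)$. Then
$$g_k=(e_k,1),\qquad\delta_k=T_k(1,-p_k),\qquad\gamma_k=((1-\rho)h_k,0),$$
$$g_k^T\delta_k=-T_kh_k,\qquad g_{k+1}^T\delta_k=-\rho T_kh_k,\qquad R_k=\tfrac12(1-\rho)h_kb_k\le\tfrac12T_kh_k .$$
Since $\beta<1/2$ and $\rho\le\sigma$, (b) holds.

It remains to check that these steps follow the directions of Method A. The first direction $-g_1=(1,-1)$ is a positive multiple of $\delta_1$. Direct substitution in (2.2) gives
$$\tau_k=\frac{T_k}{(1-\rho)h_k},\qquad V_kg_{k+1}=(p_k,1),\qquad V_k^TV_kg_{k+1}=(0,1+p_k^2),$$
$$\frac{\delta_k^Tg_{k+1}}{2R_k}\,\delta_k=-\tau_k\rho h_k\theta_k\,(1,-p_k).$$
By the definition of $\theta_k$,
$$d_{k+1}=-H_{k+1}g_{k+1}=\tau_k\rho h_k\theta_k\,(1,-p_k-\rho h_k).$$
This is a positive multiple of $\delta_{k+1}$, so $\{x_k\}$ is a run of Method A.

Finally, $x_k\to(\xi_\infty,1)$ and $\|g_k\|\ge1$. We have $-g_1^Td_1=2$, and $b_k\ge h_k^3$ gives
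$$-g_{k+1}^Td_{k+1}\ge\tau_k\|V_kg_{k+1}\|^2\ge\tau_k\ge\theta_kh_k^2\ge1 .$$
This proves (c). ∎

**Corollary 5.2** *Fix $n\ge2$ and the constants in (2.1). Let $\omega$ be a modulus for which $\lim_{t\to0}\log\omega(t)/\log t$ exists. Consider all convex $C^1$ functions on $R^n$ with bounded level sets whose gradient has a constant multiple of $\omega$ as a modulus. Every run of Method A on every such function stops at a minimizer or satisfies $f_k\to f^*$ if and only if*
$$\int_0^1\frac{dt}{\omega(t)^2}=\infty .$$

**Proof** Necessity is Theorem 5.1. If the integral diverges, the limit is at least $1/2$. Then (1.3) holds, and Theorem 3.4 applies. ∎

For $\omega(t)=t^\nu$ with $0<\nu\le1$, the condition is $\nu\ge1/2$. For moduli equal to $\sqrt t\,(\log(1/t))^{p}$ near $0$, it is $p\le1/2$. On convex functions with bounded level sets, the switch (4.1) is therefore unnecessary for convergence in these ranges. Outside them Method A can fail, while Method B still converges by Theorem 4.1.
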